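# AVERAGED TASKS COVER BEHAVIORS: TIGHT CURRICULUM BOUNDS FOR ZERO-SHOT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-shot agent must choose its training tasks before it sees the tasks on which it will be tested. We determine how many training tasks are needed, and how to choose them, when rewards are linear in $d$ features and test tasks follow a log-concave distribution. We require that no policy beat the trained family's suboptimality by a factor $1+\varepsilon$, at any given level, on more than an $\alpha$ fraction of tasks. For fixed small $\varepsilon$, the worst-case budget is $d^{\Theta(\log(1/\alpha))}$. The upper bound holds in every MDP for a curriculum that never looks at behaviors: train on averages of $O(\log d)$ random tasks. The lower bound holds for every adaptive curriculum. In contrast, training on the test distribution itself can require exponentially many tasks, however the sampled candidates are reweighted. The proof rests on a sharp inequality in convex geometry: in every norm, averaging $k$ independent log-concave vectors multiplies the expected distance to the mean by $O(\sqrt{\log d/k})$.

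## 1 INTRODUCTION

An agent in reinforcement learning (RL) can be trained on only a small fraction of the tasks it may later face. Zero-shot methods address this by training a policy family in advance and selecting from it once a reward is given. For linear rewards, successor features make this selection immediate (Barreto et al., 2017). They do not say which tasks to train on.

One approach samples training tasks from a fixed prior (Touati et al., 2023). When that prior is the test distribution, Zhou et al. (2025) and Zhou & Mannor (2025) bound the resulting suboptimality through the metric structure of the problem. A second approach lets learned behaviors guide the choice of tasks (Alegre et al., 2022; Bendib et al., 2026). Our starting point is Anonymous (2027), who argue that covering the space of tasks need not cover the behaviors required for transfer. Their curriculum, D-LEVER, reweights candidates drawn from the prior by the leverage scores of their policy embeddings. Their bound contains an uncontrolled approximation gap, and it does not say what training budget suffices. This leaves a basic question:

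*Which training tasks make a policy family cover every behavior that matters for transfer, and how many are needed?*

We answer it for all log-concave test distributions, with no assumption on the dynamics. A behavior matters when it serves a sizable group of tasks well. A policy trained on one member of the group may fit what is peculiar to that member. A policy trained near the *center* of the group cannot do so. In high dimension, random tasks are almost never central, but we show that averages of logarithmically many tasks are.

We make three contributions. *First*, training on averaged tasks achieves coverage with a budget polynomial in $d$ (Theorem 1). *Second*, we prove the sharp averaging inequality behind this result (Theorem 2). *Third*, no adaptive curriculum improves the order of the exponent, while sampling the test distribution, or averaging too few tasks, can need a superpolynomial budget (Theorems 3 and 4).

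Averaging itself is an old idea. It appears in mixup (Zhang et al., 2018) and in task interpolation (Yao et al., 2022). Means of small samples also serve as candidate centers in clustering (Inaba et al., 1994; Ackermann et al., 2010). Those clustering guarantees use losses comparable to a squared Euclidean distance, and suboptimality in an MDP has no such structure.

Section 2 defines the problem and Section 3 states the guarantee. Section 4 explains the mechanism, and Section 5 gives the lower bounds.

## 2 SETUP AND PRELIMINARIES

We consider an arbitrary discounted MDP with a bounded feature map $\phi$ taking values in $\mathbb R^d$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A *gauge* $\|\cdot\|$ is a finite, nonnegative, convex, positively homogeneous function, not necessarily symmetric. A random vector is *isotropic* if it has mean zero and identity covariance. The vector $G$ is standard Gaussian. Logarithms are natural, and $C,C_0,C_1$ are universal constants.

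### 2.1 LINEAR TASKS AND POLICY EMBEDDINGS

A task $w\in\mathbb R^d$ has reward $w^\top\phi$. A policy $\pi$ has embedding $\mu_\pi=\mathbb E_\pi\sum_t\gamma^t\phi(s_t,a_t)$ and return $w^\top\mu_\pi$. We assume that $J^*(w)=\max_\pi w^\top\mu_\pi$ is attained. The suboptimality of a policy and of a finite family $\mathcal F$ are

$$R(\pi;w):=J^*(w)-w^\top\mu_\pi,\qquad R(\mathcal F;w):=\min_{\pi\in\mathcal F}R(\pi;w).$$

The function $R(\pi;\cdot)$ is convex and continuous. Test tasks are drawn from a distribution $P$.

**Assumption 1** (Log-concave tasks). *$P$ has a log-concave density on an affine subspace of $\mathbb R^d$.*

Examples include all Gaussians, their restrictions to the positive orthant, and uniform preferences on a simplex, box or ball. Some reward weights may be held fixed.

### 2.2 TASK-ALIGNED CURRICULA

A *curriculum* with budget $M$ submits latents $z_1,\dots,z_M\in\mathbb R^d$ to a learner. For each latent $z$, the learner returns a policy $\pi_z$ that is optimal for task $z$, together with its embedding $\mu_z$. Ties are broken by a fixed measurable rule. The curriculum may use $P$, randomness and all earlier embeddings, but it has no other access to the MDP.

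The output is a family $\mathcal F$ of trained policies. On a test task $w$, the agent executes the member that maximizes $w^\top\mu_\pi$.

### 2.3 COVERAGE OF BEHAVIORS

Small suboptimality on most tasks can require exponentially many policies, for example when the embeddings form a Euclidean ball. We therefore measure coverage against what other policies can achieve.

**Definition 1** (Coverage deficit).

$$\Delta_\varepsilon(\mathcal F):=\sup_{\pi,\;y\ge0}P\big\{w:\ R(\pi;w)\le y\ \text{ and }\ R(\mathcal F;w)>(1+\varepsilon)y\big\}.$$

The supremum ranges over all policies, trained or not. The definition is a cardinal analogue of stability in committee selection (Jiang et al., 2020).

## 3 FROM AVERAGED TASKS TO ZERO-SHOT GENERALIZATION

Let $P_k$ be the law of $(w_1+\dots+w_k)/k$, where the $w_i\sim P$ are independent. Write $n_\alpha:=\lceil3\log(4/\alpha)\rceil$.

**Theorem 1** (Averaged tasks cover behaviors). *Let $P$ satisfy Assumption 1, let $\varepsilon,\alpha,\delta\in(0,1)$, and set*

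$$k=\left\lceil \frac{C_0\log(2d)}{\varepsilon^2}\right\rceil,\qquad M=\left\lceil16n_\alpha\Big(\frac4\alpha\Big)^k\log\frac{2}{\alpha\delta}\right\rceil .$$

*In every MDP, the family $\mathcal F$ trained on $M$ independent latents from $P_k$ satisfies $\Delta_\varepsilon(\mathcal F)\le\alpha$ with probability at least $1-\delta$. The same holds for the subfamily retained in Section 4.3, whose expected size is at most $8n_\alpha(1+\log M)/\alpha$.*

The proof is in Appendix A.1. The budget is

$$M=(2d)^{O(\varepsilon^{-2}\log(4/\alpha))}\log(2/\delta).$$

At fixed accuracy, the curriculum trains polynomially many policies and retains $O(\log d)$ of them. Neither number depends on the state space, the horizon or the conditioning of the features.

**Corollary 1** (Comparison with every other family). *If $\Delta_\varepsilon(\mathcal F)\le\alpha$, then for every family $\mathcal T$ of $N$ policies, every distribution $q$ with $dq/dP\le\kappa$, and every $y\ge0$,*

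$$q\{R(\mathcal F;w)>(1+\varepsilon)y\}\le q\{R(\mathcal T;w)>y\}+\kappa N\alpha .$$

*Proof.* Apply Definition 1 to each member of $\mathcal T$ and take a union bound. □

The comparator $\mathcal T$ may be built with intrinsic rewards or with full knowledge of the MDP. If suboptimality is bounded by $R_{\max}$, integrating over $y$ gives

$$\mathbb E_qR(\mathcal F;w)\le(1+\varepsilon)\,\mathbb E_qR(\mathcal T;w)+\kappa N\alpha R_{\max}.$$

The same holds for the mean over the worst $\beta$ fraction of tasks, with the last term divided by $\beta$.

## 4 TASK-ALIGNED COVERAGE VIA AVERAGING

Throughout this section we work in the affine subspace on which $P$ has a density.

### 4.1 CENTRAL LATENTS SERVE THEIR NEIGHBORS

We first show why a central latent is useful.

**Lemma 1** (Transfer from a central latent). *Let $\theta=\varepsilon/(1+\varepsilon)$ and $z=(1-\theta)m+\theta g$, where $R(\pi;g)\le y$. There is a closed halfspace containing $m$ on which $R(\pi_z;\cdot)\le R(\pi;\cdot)+\varepsilon y$.*

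*Proof.* Let $f(w)=w^\top(\mu_z-\mu_\pi)$. Optimality of $\pi_z$ gives $f(z)\ge0$, and $f(g)\le R(\pi;g)\le y$. By linearity, $f(m)\ge-\theta y/(1-\theta)=-\varepsilon y$. The set $\{f\ge f(m)\}$ contains a closed halfspace through $m$, and $R(\pi_z;w)=R(\pi;w)-f(w)$. □

The tasks missed by a family need not form a convex set. The next lemma nevertheless gives them a center that is the mean of a log-concave distribution.

**Lemma 2** (A dimension-free center). *Let $A$ be closed and convex, and let $B\subseteq A$ have $P(B)\ge\alpha/2$. There is a compact convex $D\subseteq A$ with $P(D)\ge\alpha/4$ such that every closed halfspace $H$ containing $m=\mathbb E_P[w\mid w\in D]$ satisfies $P(B\cap H)\ge P(B)/(4n_\alpha)$.*

*Proof.* We use the center-of-gravity cutting method. Start from the intersection $D$ of $A$ with a ball so large that $P(B\cap D)\ge3P(B)/4$. While some halfspace $H$ violates the claim, remove its interior from $D$.

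By Grünbaum's inequality, a halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Lovász & Vempala, 2007). After $n_\alpha$ cuts we would therefore have $P(D)\le e^{-n_\alpha/e}<\alpha/4$. Yet up to $n_\alpha$ cuts remove at most $P(B)/4$ from $B$, leaving $P(D)\ge P(B)/2\ge\alpha/4$. The process thus stops earlier, at a set with both properties. □

By these lemmas, it suffices to train on one latent in the shrunken copy $m+\theta(D-m)$. A draw from $P$ can be exponentially unlikely to land there.

### 4.2 LOGARITHMICALLY MANY TASKS AVERAGE TO THE CENTER

**Theorem 2** (Sharp averaging inequality). *Let $X_1,\dots,X_k$ be independent copies of a centered log-concave vector $X$ in $\mathbb R^d$. For every gauge and all weights $b_i\ge0$,*

$$\mathbb E\Big\|\sum_ib_iX_i\Big\|\le C_1\sqrt{\log(2d)}\,\Big(\sum_ib_i^2\Big)^{1/2}\,\mathbb E\|X\| .$$

The proof is in Appendices A.2–A.4. The order $\sqrt{\log d}$ is attained by the uniform distribution on the cube, the $\ell_\infty$ norm and $\lfloor\log d\rfloor$ equal weights, by Lemma 6(a).

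Now apply the theorem to $P$ conditioned on $D$, with the gauge of $D-m$. Given that $k$ tasks all fall in $D$, their average lies in the shrunken copy with probability at least one half once $k\ge C\theta^{-2}\log(2d)$. The conditioning costs a factor $P(D)^k$, which explains the budget in Theorem 1.

**Relation to earlier inequalities.** V. Milman asked whether such sums are controlled by the Euclidean norm of the weights up to logarithmic factors (see Chasapis et al., 2020). The best earlier bound we know of combines three results:

- the Gaussian upper comparison of Eldan & Lehec (2014);
- the Gaussian lower comparison of Bizeul & Klartag (2025);
- the third-moment bound of Letwin (2026).

Together they give $\log(2d)$ in place of $\sqrt{\log(2d)}$. That would require $k\approx\log^2d$ and a superpolynomial budget.

Our proof uses all three ideas. The new step, Lemmas 4 and 5, shows that the loss in the upper comparison disappears after $\log d$ summands.

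### 4.3 ALGORITHM: AVERAGE, TRAIN, PRUNE

Start with an empty family and repeat the following $M$ times.

1. Draw $k$ tasks from $P$ and let $z$ be their average.
2. Train $\pi_z$ on the unmodified reward $z^\top\phi$.
3. Retain $\pi_z$ if the tasks on which it strictly beats all retained policies have $P$-mass at least $\tau:=\alpha/(8n_\alpha)$.

Embeddings are used only in the optional third step. If the learner is only $\xi$-optimal, then $f(z)\ge-\xi$ in Lemma 1. Theorem 1 then holds with $(1+\varepsilon)(y+\xi)$ in place of $(1+\varepsilon)y$ in Definition 1.

## 5 LIMITS OF CURRICULA

All lower bounds use one distribution. Let $P_\square$ be the law of $w=(v,1)$, with $v$ uniform on $[-1,1]^{d-1}$. Fix $\varepsilon\le1/15$ and $\alpha\le e^{-6}$, and let $d$ be sufficiently large in terms of both. The proofs are in Appendix A.5.

### 5.1 ADAPTIVE CURRICULA: THE EXPONENT IS NECESSARY

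**Theorem 3** (Lower bound for all curricula). *For every curriculum with budget $M\le d^{\log(1/\alpha)/(400\varepsilon)}$, there is an MDP in which $\Delta_\varepsilon(\mathcal F)>\alpha$ under $P_\square$ with probability at least $0.9$.*

For fixed $\varepsilon$, Theorems 1 and 3 identify the minimax budget as $d^{\Theta(\log(1/\alpha))}$. In the worst case, observing behaviors can improve only the constant in the exponent.

### 5.2 REWEIGHTED SAMPLING: AN EXPONENTIAL GAP

**Theorem 4** (Too little averaging fails). *Let $P=P_\square$. For each statement below, there is an MDP in which it holds with probability at least $0.9$.*

*(a) One policy has suboptimality at most $\varepsilon$ on every test task. Yet the family trained on $M\le\exp(\varepsilon^3d/64)$ independent draws from $P$ has suboptimality at least $1-\varepsilon$ on $90\%$ of tasks.*

*(b) For $k\le\log d/(200\varepsilon^2)$, the family trained on $M\le\exp(\varepsilon^2\sqrt d/16)$ independent draws from $P_k$ has $\Delta_\varepsilon\ge0.9$.*

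Part (a) also holds for every subfamily. In our model, it therefore covers any rule that reweights candidates drawn from the test distribution, including leverage scores. Part (b) shows that the choice of $k$ in Theorem 1 is optimal up to a universal constant, in both $d$ and $\varepsilon$.

## 6 CONCLUDING REMARKS

The choice of training tasks can change the cost of behavioral coverage from exponential to polynomial. For log-concave test distributions, this gain needs neither intrinsic rewards nor feedback from learned behaviors. It needs latents near the centers of groups of tasks, and averaging supplies them.

The results have three limitations. The model counts trained tasks and gives no credit for a network's generalization to untrained latents. The constants are large, so we make no empirical claim. Finally, the dependence of the minimax exponent on $\varepsilon$ is located only between $1/\varepsilon$ and $1/\varepsilon^2$.

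## A TECHNICAL DETAILS

### A.1 PROOF OF THEOREM 1

We assume Theorem 2 and take $C_0=16C_1^2$. Put $p=\frac12(\alpha/4)^k$ and $\eta=1/(4n_\alpha)$, so that $\tau=\eta\alpha/2$. Adding policies cannot increase the deficit, so it suffices to treat the retained family.

**Step 1: one random latent.** Fix $\pi$, $y$ and a set $B\subseteq A:=\{R(\pi;\cdot)\le y\}$ with $P(B)\ge\alpha/2$. We claim that, with probability at least $p$ over $z\sim P_k$,

$$P\{w\in B:\ R(\pi_z;w)\le(1+\varepsilon)y\}\ge\eta P(B). \tag{1}$$

Take $D$ and $m$ from Lemma 2. The point $m$ is interior to $D$, so $D-m$ is the unit ball of a gauge. With probability at least $(\alpha/4)^k$, all $k$ averaged tasks lie in $D$. Conditionally on this event they are independent and log-concave, with mean $m$ and $\|w_i-m\|\le1$. Theorem 2 gives

$$\mathbb E\|z-m\|\le C_1\sqrt{\log(2d)/k}\le\varepsilon/4\le\theta/2.$$

By Markov's inequality, with conditional probability at least $1/2$ we have $z=(1-\theta)m+\theta g$ for some $g\in D\subseteq A$. Lemmas 1 and 2 then give (1).

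**Step 2: remaining room for improvement.** Let $\nu$ be the law of $\mu_z$, and let $\mathcal F_i$ be the retained family after $i$ draws. Let $U_i(w)$ be the set of embeddings that pass the retention test against $\mathcal F_i$ and strictly beat $\mathcal F_i$ on $w$. These sets decrease with $i$. Put $u_i(w)=\nu(U_i(w))$.

Fix $w$ and $r\in(0,1)$, and suppose $u_{i-1}(w)>r$. There is a level $c$ such that, within $U_{i-1}(w)$, the set $\{w^\top\mu>c\}$ has $\nu$-mass at most $r$ and the set $\{w^\top\mu\ge c\}$ has $\nu$-mass at least $r$. If draw $i$ lands in the second set, it is retained and $u_i(w)\le r$. Hence

$$\Pr(u_i(w)>r)\le(1-r)^i,\qquad \mathbb Eu_i(w)\le\frac1{i+1}. \tag{2}$$

If draw $i$ is retained, its embedding lies in $U_{i-1}(w)$ for a set of tasks of mass at least $\tau$. By (2), $\tau\,\mathbb E|\mathcal F_M|\le\sum_{i\le M}1/i\le 1+\log M$. This proves the size bound.

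**Step 3: all comparators at once.** Take $r=p\eta/2$ and $W=\{w:u_M(w)>r\}$. By (2), $\mathbb EP(W)\le e^{-rM}\le\alpha\delta/2$. Thus $P(W)\le\alpha/2$ with probability at least $1-\delta$.

On this event, suppose some pair $(\pi,y)$ witnesses $\Delta_\varepsilon(\mathcal F_M)>\alpha$. Remove $W$ from the witnessing set to obtain $B$ with $P(B)\ge\alpha/2$. Any policy satisfying (1) strictly beats $\mathcal F_M$ on a subset of $B$ of mass at least $\eta P(B)\ge\tau$, so it passes the retention test. Step 1 and Fubini's theorem give $\int_Bu_M\,dP\ge p\eta P(B)$. This contradicts $u_M\le p\eta/2$ on $B$. □

### A.2 STOCHASTIC LOCALIZATION

To prove Theorem 2, we may assume that $X$ is compactly supported, by truncating, recentering and passing to the limit. By restricting to its span and changing coordinates, we may also assume that it is isotropic.

We use the following construction (Eldan, 2013, Section 2; see also Eldan & Lehec, 2014). Let $\varrho$ be the law of $X$. There are a Brownian motion $W_t$ and random probability measures

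$$\varrho_t(dx)\propto\exp\big(c_t^\top x-\tfrac12x^\top\Pi_tx\big)\varrho(dx),\qquad t\ge0,\qquad\varrho_0=\varrho,$$

whose means $a_t$ and covariances $A_t\succ0$ satisfy

$$da_t=A_t^{1/2}dW_t,\qquad \Pi_t=\int_0^tA_s^{-1}ds,\qquad dA_t=A_t^{1/2}\Big(\sum_jT_j\,dW_{t,j}\Big)A_t^{1/2}-A_t\,dt. \tag{3}$$

Here $T_j=\mathbb E_{\varrho_t}[Y_jYY^\top]$ with $Y=A_t^{-1/2}(x-a_t)$. The bounded martingale $a_t$ converges to a limit with law $\varrho$. Its total quadratic variation is

$$V:=\int_0^\infty A_t\,dt.$$

The inequality of Brascamp & Lieb (1976) gives $A_t\preceq\Pi_t^{-1}$ for $t>0$. Lemma 7 in Appendix B gives $\sum_jT_j^2\preceq8I$, because $v^\top\sum_jT_j^2v=\|\mathbb E[(v^\top Y)YY^\top]\|_F^2$.

The next lemma is Eldan's trace calculation, applied to a subspace.

**Lemma 3** (Trace moments). *Let $U$ be a fixed matrix with orthonormal columns, and put $\tilde A_t=U^\top A_tU$. For $|q|\ge1$, the process $e^{-9q^2t}\operatorname{tr}\tilde A_t^q$ is a supermartingale.*

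*Proof.* The matrix $O=A_t^{1/2}U\tilde A_t^{-1/2}$ has orthonormal columns. The process $\tilde A_t$ satisfies the last equation of (3) with $\tilde T_j=O^\top T_jO$, and $\sum_j\tilde T_j^2\preceq8I$.

Work in an eigenbasis of $\tilde A_t$, with eigenvalues $x_i$. The symmetric array $\omega_{il}=\sum_j(\tilde T_j)_{il}^2$ has row sums at most $8$. By Itô's formula, the drift of $\operatorname{tr}\tilde A_t^q$ is

$$-q\sum_ix_i^q+\frac12\sum_{i,l}\omega_{il}\;q\,x_ix_l\frac{x_i^{q-1}-x_l^{q-1}}{x_i-x_l},$$

with the usual limit when $x_i=x_l$.

The factor multiplying $\omega_{il}$ is $q(q-1)$ times the mean of $s^{-q}$ over the interval between $1/x_i$ and $1/x_l$. By convexity it is at most $q(q-1)(x_i^q+x_l^q)/2$. The drift is therefore at most $(4q^2-5q)\operatorname{tr}\tilde A_t^q\le9q^2\operatorname{tr}\tilde A_t^q$. A nonnegative local supermartingale is a supermartingale. □

### A.3 A DIMENSION-FREE BOUND FOR ADDING ONE SUMMAND

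We need to control $V$ on many subspaces simultaneously, at different confidence levels. A triangle inequality across subspaces would lose a factor that grows with $d$. We avoid this by giving each subspace its own time window. Set $K=650$.

**Lemma 4** (Disjoint time windows). *Let $E_0,E_1,\dots$ be fixed, mutually orthogonal subspaces. There are random subspaces $F_l\subseteq E_l$ such that*

$$\mathbb E[\dim E_l-\dim F_l]\le e^{-2^l}\dim E_l$$

*and, for every $v=\sum_lv_l$ with $v_l\in F_l$,*

$$v^\top Vv\le K\sum_l2^l|v_l|^2 .$$

*Proof.* Let $t_l=2^{-l}/9$, and let $\bar A_l$ be the compression of $t_l^{-1}\int_0^{t_l}A_t\,dt$ to $E_l$. Lemma 3 with $q=2^l$ and Jensen's inequality give $\mathbb E\operatorname{tr}\bar A_l^q\le e^q\dim E_l$. Let $F_l$ be spanned by the eigenvectors of $\bar A_l$ with eigenvalue at most $e^2$. Markov's inequality gives the dimension bound. By construction,

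$$\int_0^{t_l}u^\top A_tu\,dt\le8t_l|u|^2\qquad\text{for }u\in F_l. \tag{4}$$

Let $x\in\mathbb R^d$ have orthogonal projection $x_l$ onto $F_l$. Cauchy–Schwarz and (4) give

$$\Big(\frac{t_l}2|x_l|^2\Big)^2=\Big(\int_{t_l/2}^{t_l}x^\top x_l\,dt\Big)^2\le8t_l|x_l|^2\int_{t_l/2}^{t_l}x^\top A_t^{-1}x\,dt.$$

The windows $[t_l/2,t_l]$ have disjoint interiors. Summing over them,

$$x^\top\Pi_tx\ge\sum_{l:\,t_l\le t}\frac{t_l}{32}|x_l|^2. \tag{5}$$

Put $Z=\sum_l2^l|v_l|^2$. At time $t$, split $v=v'+v''$, where $v'=\sum_{l:\,t_l\le t}v_l$. By (5),

$$v'^\top A_tv'\le v'^\top\Pi_t^{-1}v'=\sup_x\big(2x^\top v'-x^\top\Pi_tx\big)\le\sum_l\frac{32}{t_l}|v_l|^2=288Z.$$

For $t\ge t_0$ we have $v'=v$. Moreover, $\dot\Pi_t=A_t^{-1}\succeq\Pi_t$ implies $\Pi_t\succeq e^{t-t_0}\Pi_{t_0}$. Therefore

$$\int_0^\infty v'^\top A_tv'\,dt\le288Z(t_0+1)=320Z.$$

For the other part, Cauchy–Schwarz with weights $2^{-l}$ gives $v''^\top A_tv''\le2\sum_{l:\,t_l>t}2^lv_l^\top A_tv_l$. By (4), its integral is at most $\frac{16}9|v|^2\le2Z$. Hence $v^\top Vv\le2(320+2)Z\le KZ$. □

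**Lemma 5** (One-step trace inequality). *For every fixed symmetric matrix $S$ and every $0<\beta\le1/(4K)$,*

$$\mathbb E\operatorname{tr}e^{\beta(S+V)}\le e^{5K\beta}\operatorname{tr}e^{\beta S}.$$

*Proof.* Let $s_1,\dots,s_d$ be the eigenvalues of $S$. For $u\in\mathbb R$, let $N(u)$ count the eigenvalues of $S+V$ above $u$.

Apply Lemma 4 with $E_l$ spanned by the eigenvectors of $S$ for which $K2^l\le u-s_i<K2^{l+1}$. On $\bigoplus_lF_l$ we then have $v^\top(S+V)v\le u|v|^2$. By the min–max principle, $N(u)$ is at most the codimension of this subspace. Thus

$$\mathbb EN(u)\le\sum_ih(u-s_i),\qquad h(r):=\begin{cases}1,&r<K,\\ e^{-r/(2K)},&r\ge K.\end{cases}$$

Finally, $\operatorname{tr}e^{\beta(S+V)}=\int_{\mathbb R}\beta e^{\beta u}N(u)\,du$, and

$$\int_{\mathbb R}\beta e^{\beta r}h(r)\,dr\le e^{K\beta}+4K\beta\le e^{5K\beta}.\qquad\square$$

### A.4 PROOF OF THEOREM 2

Write $L=\log(2d)$. We compare the sum with a Gaussian, and then the Gaussian with one summand.

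**Step 1: upper comparison.** We show that

$$\mathbb E\Big\|\sum_ib_iX_i\Big\|\le C\sqrt{|b|^2+L\max_ib_i^2}\;\mathbb E\|G\|. \tag{6}$$

Discard zero weights and normalize $\max_ib_i=1$. Run independent localizations and let $N_t=\sum_ib_ia_t^{(i)}$. Then $N_\infty$ has the law of the sum, and $[N]_\infty=\sum_ib_i^2V_i$.

Apply Lemma 5 to each summand in turn, conditionally on the others, with $\beta=b_i^2/(4K)$. This gives $\mathbb E\operatorname{tr}\exp([N]_\infty/(4K))\le d\,e^{5|b|^2/4}$. Consequently,

$$\Pr\big(\lambda_{\max}([N]_\infty)\ge\sigma_j^2\big)\le e^{-j},\qquad\sigma_j^2:=4K\big(\tfrac54|b|^2+\log d+j\big). \tag{7}$$

We now use a Gaussian completion, as in Eldan & Lehec (2014). Let $\zeta_j\le\infty$ be the first time at which $\lambda_{\max}([N]_t)=\sigma_j^2$. For each $\xi\in\mathbb R^d$, the process $\exp(i\xi^\top N_t+\frac12\xi^\top[N]_t\xi)$ stopped at $\zeta_j$ is a bounded martingale. Hence, for an independent $G$,

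$$N_{\zeta_j}+(\sigma_j^2I-[N]_{\zeta_j})^{1/2}G$$

has the law of $\sigma_jG$. Jensen's inequality gives $\mathbb E\|N_{\zeta_j}\|^2\le\sigma_j^2\,\mathbb E\|G\|^2$.

Partition according to the least $j\ge1$ with $\lambda_{\max}([N]_\infty)<\sigma_j^2$. On that event $N_\infty=N_{\zeta_j}$. Cauchy–Schwarz and (7) yield

$$\mathbb E\|N_\infty\|\le(\mathbb E\|G\|^2)^{1/2}\sum_{j\ge1}\sigma_je^{-(j-1)/2}.$$

A gauge with Lipschitz constant $\ell$ dominates $\max(0,u^\top x)$ for some $u$ with $|u|=\ell$, so $\ell\le3\,\mathbb E\|G\|$. The Gaussian Poincaré inequality then gives $\mathbb E\|G\|^2\le10(\mathbb E\|G\|)^2$. This proves (6).

**Step 2: lower comparison.** Following Bizeul & Klartag (2025), we show that

$$\mathbb E\|G\|\le C\sqrt L\;\mathbb E\|X\|. \tag{8}$$

Let $q=L+1$ and $t_*=1/(9q)$. Let $\zeta$ be the minimum of $t_*$ and the first time at which $\lambda_{\min}(A_t)=e^{-2}$. Lemma 3 with exponent $-q$ and optional stopping give $\Pr(\zeta<t_*)\le de^{-q}\le1/2$.

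The function $f(t,x)=\mathbb E\|x+e^{-1}\sqrt{t_*-t}\,G\|$ is convex and Lipschitz in $x$. It is smooth for $t<t_*$ and continuous up to $t_*$. Before time $\zeta$, the drift of $f(t,a_t)$ is $\frac12\operatorname{tr}((A_t-e^{-2}I)\nabla^2f)\ge0$. Using subadditivity of the gauge and then Jensen's inequality,

$$f(0,0)\le\mathbb Ef(\zeta,a_\zeta)\le\mathbb E\|a_\zeta\|+\Pr(\zeta<t_*)f(0,0)\le\mathbb E\|X\|+\tfrac12f(0,0).$$

Since $f(0,0)=e^{-1}\sqrt{t_*}\,\mathbb E\|G\|$, this proves (8).

**Step 3: combining the comparisons.** Normalize $|b|=1$. The weights exceeding $L^{-1/2}$ sum to at most $\sqrt L$, so they contribute at most $\sqrt L\,\mathbb E\|X\|$. By (6), the other weights contribute at most $C\sqrt2\,\mathbb E\|G\|$. Now apply (8). □

### A.5 PROOFS OF THEOREMS 3 AND 4

Given a finite subset of $\mathbb R^d$, consider the MDP with one action for each point. That action emits the point as its feature and moves to a zero-feature absorbing state. We describe instances by such sets, and the learner always returns a deterministic policy.

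Let $n=d-1$. Let $\mathcal X_s$ be the set of vectors in $\{0,\pm1\}^n$ with at most $s$ nonzero entries. Write $\operatorname{top}_s(v)=\max_{x\in\mathcal X_s}x^\top v$, which is the sum of the $s$ largest $|v_i|$.

**Lemma 6** (Estimates on the cube). *Let $v_1,v_2,\dots$ be independent and uniform on $[-1,1]$, and let $v=(v_1,\dots,v_n)$.*

*(a) For $0\le b\le1/3$, $\Pr\big(\frac1j\sum_{i\le j}v_i\ge b\big)\ge e^{-2-3b^2j}$.*

*(b) Fix $s\le\varepsilon n/4$ and $x_1,\dots,x_M\in\mathcal X_s$. Then $\operatorname{top}_s(v)/s\ge1-\varepsilon/2$ except with probability $e^{-\varepsilon n/16}$. Also, $\max_ix_i^\top v/s\le\varepsilon/2$ except with probability $Me^{-\varepsilon^2s/8}$.*

*Proof.* (a) The density $(1+3bu)/2$ on $[-1,1]$ is log-concave with mean $b$. Under its $j$-fold product, the event has probability at least $1/e$ by Grünbaum's inequality. The likelihood ratio has second moment $(1+3b^2)^j$ under the uniform law. Cauchy–Schwarz gives the claim.

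(b) The number of coordinates with $|v_i|\ge1-\varepsilon/2$ is binomial with mean $\varepsilon n/2$, so Chernoff's bound gives the first claim. Hoeffding's inequality and a union bound give the second. □

*Proof of Theorem 3.* We hide one useful action from the learner's replies, in the tradition of Bárány & Füredi (1987). Set

$$j=\Big\lfloor\frac{\log(1/\alpha)}{150\varepsilon^2}\Big\rfloor\ge9,\qquad r=\lfloor\varepsilon j\rfloor,\qquad s=\lceil\sqrt d\rceil.$$

The ordinary actions are $(x/s+x'/j,\,0)$ for $x\in\mathcal X_s$ and $x'\in\mathcal X_r$. The hidden action is $(\mathbf 1_I/j,\,0)$, where $I$ is a uniformly random $j$-subset of the $n$ coordinates. Ties favor ordinary actions, in a fixed order.

Consider a latent $(z,z_d)$. If at most $r$ elements of $I$ index the $s$ largest $|z_i|$, then

$$\frac1j\sum_{i\in I}z_i\le\frac{\operatorname{top}_r(z)}j+\frac{\operatorname{top}_s(z)}s,$$

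so the learner returns an ordinary action. For a latent independent of $I$, this condition fails with probability at most $(js/n)^{r+1}=O(d^{-\varepsilon j/2})$. Here $\varepsilon j/2\ge\log(1/\alpha)/(340\varepsilon)$.

Run the curriculum on the instance without the hidden action. Its latents are then independent of $I$. By a union bound, the run with the hidden action is identical with probability $1-o(1)$.

On this event, Lemma 6(b) shows that all but an $o(1)$ fraction of test tasks have $J^*(w)\ge1-\varepsilon/2$ and all trained returns at most $\varepsilon/2+r/j\le3\varepsilon/2$. For these tasks, $R(\mathcal F;w)\ge1-2\varepsilon$.

Since $J^*\le1+\varepsilon$, the hidden action has suboptimality at most $y=1-4\varepsilon$ whenever $\frac1j\sum_{i\in I}v_i\ge5\varepsilon$. By Lemma 6(a), these tasks have mass at least

$$e^{-2-75\varepsilon^2j}\ge e^{-2}\sqrt\alpha\ge2\alpha.$$

As $(1+\varepsilon)y<1-2\varepsilon$, the deficit exceeds $\alpha$ for large $d$. Averaging over $I$ gives a fixed instance. □

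*Proof of Theorem 4.* Use the action $0$ and the actions $(x/s,\,-b)$ for $x\in\mathcal X_s$, where $0<b<1$. The action $0$ has suboptimality at most $1-b$ on every test task.

Suppose every training latent $(z,1)$ satisfies $\operatorname{top}_s(z)/s>b$. Then the action $0$ is never returned. If also $Me^{-\varepsilon^2s/8}=o(1)$, Lemma 6(b) gives, on all but an $o(1)$ fraction of tasks,

$$R(\mathcal F;w)\ge(1-\varepsilon/2-b)-(\varepsilon/2-b)=1-\varepsilon .$$

For (a), take $b=1-\varepsilon$ and $s=\lfloor\varepsilon n/4\rfloor$. Then $Me^{-\varepsilon^2s/8}=o(1)$. The condition on the latents fails with probability at most $Me^{-\varepsilon n/16}=o(1)$.

For (b), take $b=3\varepsilon$ and $s=\lceil\sqrt d\rceil$, so that again $Me^{-\varepsilon^2s/8}=o(1)$. By Lemma 6(a), each coordinate of $z$ is at least $4\varepsilon$ with probability at least $e^{-2}d^{-1/4}$, independently across coordinates. A latent therefore has $s$ such coordinates except with probability $\exp(-\Omega(d^{3/4}))$, and a union bound covers all $M$ latents. Finally, $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$, so the deficit is $1-o(1)$. □

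## B THE THIRD-MOMENT BOUND

The following bound is due to Letwin (2026), and the moment-map calculation follows that work and Chen & Klartag (2026). We include a proof so that our results do not depend on preprints.

**Lemma 7.** *If $X$ is isotropic and log-concave and $|v|=1$, then $T:=\mathbb E[(v^\top X)XX^\top]$ satisfies $\|T\|_F^2\le8$.*

*Proof.* By Gaussian smoothing, restriction to a large ball and affine normalization, we may assume that $X$ has density $e^{-\rho}$ on a bounded convex domain. Here $\rho$ is smooth and convex, with bounded derivatives of all orders.

For every centered law of this kind, there is a smooth convex $\psi$ on $\mathbb R^d$ such that $\nabla\psi$ pushes the probability measure $e^{-\psi}dy$ to the law of $X$. Its Hessian $H$ is positive definite and bounded (Berman & Berndtsson, 2013; Klartag, 2014). Expectations below are under $e^{-\psi}dy$. Integration by parts gives $\mathbb EH=\operatorname{Cov}(X)$.

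**The generator.** The change of variables formula reads $\log\det H=-\psi+\rho(\nabla\psi)$. Differentiating it once shows that

$$\mathcal Lu:=\operatorname{tr}(H^{-1}\nabla^2u)-\nabla\rho(\nabla\psi)^\top\nabla u=e^\psi\operatorname{div}(e^{-\psi}H^{-1}\nabla u).$$

Differentiating it twice gives

$$\mathcal LH=Q-H+H\,\nabla^2\rho\,H\succeq Q-H,\qquad Q_{ij}:=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH). \tag{9}$$

We will use the following fact: if $u$ is smooth and bounded and $\mathcal Lu$ is bounded below, then $\mathbb E\mathcal Lu\le0$.

To see this, note that $\mathcal L\psi$ is bounded. Let $f:\mathbb R\to[0,1]$ be smooth, nonincreasing and eventually zero, with $f'\le-1/(2r)$ on $[r,2r]$. Integrating $f(\psi)\mathcal L\psi$ by parts gives

$$\mathbb E\big[\nabla\psi^\top H^{-1}\nabla\psi\;\mathbf 1\{r\le\psi\le2r\}\big]=O(r).$$

Let $\chi_r=\chi(\psi/r)$, where $\chi$ decreases smoothly from $1$ to $0$ on $[1,2]$. Then $\mathbb E|\mathcal L\chi_r|=O(1/r)$, so $\mathbb E[\chi_r\mathcal Lu]=\mathbb E[u\,\mathcal L\chi_r]\to0$. Fatou's lemma proves the fact.

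**The second moment of $H$.** Let $u=\operatorname{tr}H^2$ and $\mathcal D=\sum_{i,j}\nabla H_{ij}^\top H^{-1}\nabla H_{ij}$. In an eigenbasis of $H$, with eigenvalues $h_i$,

$$\operatorname{tr}(HQ)=\sum_{i,j,l}\psi_{ijl}^2\frac{h_i}{h_jh_l}\ge\sum_{i,j,l}\frac{\psi_{ijl}^2}{h_l}=\mathcal D,$$

where the inequality follows by symmetrizing in $i$ and $j$. By (9), $\mathcal Lu\ge4\mathcal D-2u$, and hence $\mathbb E\mathcal D\le\mathbb Eu/2$.

The Brascamp–Lieb inequality states that $\operatorname{Var}g\le\mathbb E[\nabla g^\top H^{-1}\nabla g]$. Applied to each entry of $H$, it gives $\mathbb Eu-\|\mathbb EH\|_F^2\le\mathbb E\mathcal D$. Thus $\mathbb E\operatorname{tr}H^2\le2\|\operatorname{Cov}X\|_F^2$.

This step did not use isotropy. For $B\succ0$, apply it to $B^{1/2}X$, whose potential is $\psi(B^{1/2}\,\cdot)$ up to a constant. We obtain

$$\mathbb E\operatorname{tr}(BHBH)\le2\|B\|_F^2. \tag{10}$$

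The bound extends to $B\succeq0$ by continuity. It extends to every symmetric $B$ because $\operatorname{tr}(BHBH)\le\operatorname{tr}(|B|H|B|H)$, where $|B|=(B^2)^{1/2}$.

**Conclusion.** Applying (9) to $v^\top Hv$ gives

$$\mathbb E\|H^{-1/2}\partial_vH\,H^{-1/2}\|_F^2=\mathbb E\,v^\top Qv\le1.$$

In particular, the third derivatives of $\psi$ are integrable. Two integrations by parts give $T=2\,\mathbb E\partial_vH$. By Cauchy–Schwarz and (10),

$$\|T\|_F^2=2\,\mathbb E\operatorname{tr}(T\,\partial_vH)\le2\big(\mathbb E\operatorname{tr}(THTH)\big)^{1/2}\le2\sqrt2\,\|T\|_F.\qquad\square$$
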